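# Bayesian Bootstrap Credible Sets: Exact Empirical Likelihood Bounds and the $n^{2/3}$ Coverage Threshold for Sub-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be observations in $\mathbb R^d$ and let $g$ be the Bayesian bootstrap (BB) density of the mean functional. Choudhuri (1998) proposed the high density contours of $g$ as set estimates, and argued that the BB is the Bayesian counterpart of empirical likelihood (EL). This paper gives an exact form of that connection and studies when the contours are confidence sets.

The first theorem holds for every data set with $n\ge d+2$ whose convex hull has nonempty interior. It places $g/\max g$ between two weighted EL ratios, from each of which the weight of $d+1$ observations has been removed. There is no error term. The upper bound is attained, and the number $d+1$ in it cannot be lowered. The proof rests on the centered logarithmic Minkowski inequality of Liu, Sun and Xiong (2026).

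The second theorem concerns i.i.d. samples from uniformly sub-Gaussian populations, with $d\to\infty$ and $d\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For every such sequence of populations, the coverage of the credible set tends to its nominal level if and only if $d=o(n^{2/3})$. It tends to zero if $d/n^{2/3}\to\infty$. For normal populations the restriction $d\le n^{1-\varepsilon}$ is relaxed to $d\le n-2$.

# Chapter 1. Introduction

Consider observations $X_1,\dots,X_n$ in $\mathbb R^d$ with average $\bar X$. Assume that $n\ge d+2$ and that their convex hull has nonempty interior. Let $W$ be uniform on the simplex $\Omega_n$ of probability vectors. The BB distribution of the mean (Rubin: 1981) is the law of $M=\sum W_iX_i$ given the data. Choudhuri (1998) proved that it has a logconcave density $g$, so that

$$\mathcal C_{BB}=\{x: g(x)\ge g_p\},\qquad \int_{\mathcal C_{BB}}g=1-p,$$

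is a convex credible set of least volume. Here $p\in(0,1)$ is fixed. The frequentist competitor (Owen: 1990) is $\mathcal C_{EL}=\{x:-2\log R(x)\le\chi^2_{d,1-p}\}$, where

$$R(x)=\max\Big\{\prod nw_i:\ w\in\Omega_n,\ \sum w_iX_i=x\Big\}.$$

A maximum over the empty set is taken to be zero.

The BB and EL are known to correspond at the level of the weights. It is not clear that this survives the passage to the mean. The function $R$ maximizes over a polytope of weights, while $g$ measures the volume of that polytope. Theorem 3.1 shows that the correspondence does survive, at the price of $d+1$ observations. It implies that every contour of $g/\max g$ lies in a translate of the EL contour of the same height, dilated by $n/(n-d-1)$.

A second question is whether $\mathcal C_{BB}$ covers the true mean when $d$ is large. A normal approximation for sets of fixed shape does not decide this, because the shape of $\mathcal C_{BB}$ comes from $g$ itself. One needs $\log g$ at the true mean to within $o(\sqrt d)$. Theorem 4.1 shows that, for uniformly sub-Gaussian populations with $d\to\infty$ and $d\le n^{1-\varepsilon}$, the coverage is asymptotically correct exactly when $d=o(n^{2/3})$. Beyond this point the error is always undercoverage.

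Chapter 2 reviews earlier work and states the geometric results that are used. Chapter 3 gives the connection with EL. Chapter 4 treats coverage.

# Chapter 2. A Review of Earlier Work

## 2.1 Bayesian bootstrap and empirical likelihood

Large sample theory of the BB in fixed dimension goes back to Lo (1987) and Weng (1989). Owen (1990) compared the BB density with EL on a finite support. Choudhuri (1998) extended the comparison through finite partitions, identified $g$ with a multivariate B-spline, and compared the effects of an outlier on the two set estimates. For $d=1$, Belomestny et al. (2023) bound Dirichlet tail probabilities on both sides through EL-type statistics with shifted weights. This is the closest precedent for Theorem 3.1 known to us.

The value $g(x)$ is a polytope volume. Barvinok and Hartigan (2010) gave a Gaussian approximation to such volumes under regularity conditions. Barvinok and Rudelson (2022) showed that it is always correct to a factor $e^{O(d)}$. That error is too large for either of our purposes.

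## 2.2 Growing dimension

Wilks' theorem for EL was obtained for $d=o(n^{1/3})$ by Hjort, McKeague and Van Keilegom (2009), and for $d$ close to $n^{1/2}$ by Chen, Peng and Qin (2009). Shen and Xu (2026) reached $d=o((n/\log n)^{2/3})$ for sub-Gaussian data, by leave-one-out arguments akin to those of Section 4.4. The exponent $2/3$ appears for exponential families in Portnoy (1988).

Spokoiny and Zhilova (2015) justify a multiplier bootstrap for likelihood ratio sets when $d^3/n$ is small. High dimensional saddlepoint approximations are given by Tang and Reid (2021) and Katsevich (2025); the latter has relative error of leading order $d^2/n$. None of these papers treats the high density contours of the BB.

## 2.3 Results from convex geometry

For a convex body $K$, let $s_K$ be its support function.

**RESULT 2.1.** (*Liu, Sun and Xiong 2026, Theorem 1.2*) Let $K,L\subset\mathbb R^k$ be convex bodies with centroids at the origin, and let $K$ be a polytope whose facets $F$ have outer unit normals $\nu_F$. Then

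$$\log\frac{\mathrm{vol}_kL}{\mathrm{vol}_kK}\le\sum_F\frac{s_K(\nu_F)\,\mathrm{vol}_{k-1}F}{\mathrm{vol}_kK}\,\log\frac{s_L(\nu_F)}{s_K(\nu_F)}.$$

For $k=1$ this is an identity. The symmetric case was conjectured by Böröczky, Lutwak, Yang and Zhang (2012) and proved in OpenAI (2026). Both 2026 papers are preprints.

**RESULT 2.2.** (*Minkowski; see Schneider 2014, Section 8.2*) Suppose that finitely many nonzero vectors with distinct directions span $\mathbb R^k$ and sum to zero. Then there is a polytope whose inner facet normals are these directions and whose facet areas are proportional to their lengths.

**RESULT 2.3.** (*Brascamp–Lieb inequality; Ball 1989*) If unit vectors $u_i$ and numbers $h_i>0$ satisfy $\sum h_iu_iu_i^T=I$, then for nonnegative integrable functions $F_i$ on $\mathbb R$,

$$\int\prod F_i(u_i\cdot\xi)^{h_i}d\xi\le\prod\Big(\int F_i\Big)^{h_i}.$$

# Chapter 3. Connection with Empirical Likelihood

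## 3.1 Removing $d+1$ observations

Put $m=d+1$, $k=n-m$ and $\mathcal D=\{\kappa\in[0,1]^n:\sum\kappa_i=k\}$. For $\kappa\in\mathcal D$ define the weighted EL ratio

$$R_\kappa(x)=\max\Big\{\prod_{\kappa_i>0}(kw_i/\kappa_i)^{\kappa_i}:\ w\in\Omega_n,\ \sum w_iX_i=x\Big\}.$$

It is at most one, with equality only at $x=\sum\kappa_iX_i/k$. Let $\mathcal D_0=\mathcal D\cap\{0,1\}^n$ be the vertex set of $\mathcal D$. For $\kappa\in\mathcal D_0$, $R_\kappa$ is the EL ratio with $d+1$ observations deleted from the likelihood but kept in the support. We use the upper semicontinuous version of $g$.

**THEOREM 3.1.** *Let $n\ge d+2$ and let the convex hull of the data have nonempty interior. Then $g$ has a unique mode $\hat x$. There is $\hat\kappa\in\mathcal D$ such that $\hat x=\sum\hat\kappa_iX_i/k$ and, for every $x$ in the interior of the hull,*

$$\min_{\kappa\in\mathcal D_0}R_\kappa(x)\ \le\ \frac{g(x)}{g(\hat x)}\ \le\ R_{\hat\kappa}(x)\ \le\ R\Big(\bar X+\frac kn(x-\hat x)\Big).\tag{3.1}$$

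*At each such $x$, $g(x)/g(\hat x)=R_\kappa(x)$ for some $\kappa\in\mathcal D$ depending on $x$. The two upper bounds hold on all of $\mathbb R^d$.*

**COROLLARY 3.1.** *Under the same conditions, for every $0<t\le1$,*

$$\{g\ge t\,g(\hat x)\}\subset\hat x+\frac n{n-d-1}\big(\{R\ge t\}-\bar X\big).$$

This compares the two families of contours in every direction, for any number and position of outliers. It compares equal heights, which need not correspond to equal nominal levels.

**OBSERVATION 3.1.** Suppose that the data occupy the vertices of a simplex with multiplicities $n_0,\dots,n_d$. In barycentric coordinates, $g\propto\prod\theta_j^{n_j-1}$. Hence $\hat\kappa$ gives total weight $n_j-1$ to vertex $j$, and $g/g(\hat x)=R_{\hat\kappa}$ identically. If less than $d+1$ is removed, some vertex $j$ keeps weight above $n_j-1$. The corresponding weighted EL is then $o(g)$ as $\theta_j\to0$. So $d+1$ cannot be lowered in the upper bound.

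## 3.2 The polytopes of weights

In this section $V$ is any $m\times n$ matrix of rank $m<n$ whose row space $\mathcal L$ contains $\mathbf 1=(1,\dots,1)$. Define

$$K_y=\{z\in[0,\infty)^n:Vz=y\},\qquad T(y)=\mathrm{vol}_k(K_y)/\sqrt{\det VV^T}.$$

The function $T$ is the density of the image under $V$ of Lebesgue measure on the orthant. It is upper semicontinuous, logconcave and homogeneous of degree $k$. When $T(y)>0$, let $\bar z(y)$ be the centroid of $K_y$.

Let $\pi_i$ be the orthogonal projection of the $i$th coordinate vector on $\ker V$. For a facet $F$ of $K_y$, let $I(F)$ consist of those $i$ for which $\pi_i\ne0$ and $z_i=0$ on $F$. These sets are nonempty and disjoint. For $i\in I(F)$, the inner unit normal of $F$ is $\pi_i/|\pi_i|$, and the centroid is at distance $\bar z_i(y)/|\pi_i|$ from the hyperplane of $F$.

**DEFINITION 3.1.** Let $T(y)>0$. A vector $r\in[0,\infty)^n$ is a *slope* at $y$ if

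$$\sum_{i\in I(F)}r_i|\pi_i|=\mathrm{vol}_{k-1}F/\mathrm{vol}_kK_y\quad\text{for every facet }F,$$

and $r_i\bar z_i(y)=0$ for each $i$ belonging to no $I(F)$.

A slope clearly exists at every such $y$.

**LEMMA 3.1.** *Let $r$ be a slope at $y$ and put $\kappa_i=r_i\bar z_i(y)$. Then $r\in\mathcal L$ and $\kappa\in\mathcal D$. Whenever $T(y')>0$,*

$$\frac{T(y')}{T(y)}\le\prod_{\kappa_i>0}\Big(\frac{\bar z_i(y')}{\bar z_i(y)}\Big)^{\kappa_i}\le\prod_{i=1}^n\big(r_i\bar z_i(y')+1-\kappa_i\big).\tag{3.2}$$

*Moreover, there is a point $\hat y$ at which $\mathbf 1$ is a slope.*

PROOF: If $\pi_i\neq0$, then $\bar z_i(y)>0$. So $r_i\pi_i=0$ for indices outside the sets $I(F)$. The facet normals, weighted by area, sum to zero. Hence $\sum r_i\pi_i=0$, that is, $r\in\mathcal L$.

Cutting $K_y$ into pyramids with apex at the centroid gives $\sum\kappa_i=k$. The distance of a uniform point of $K_y$ from the hyperplane of $F$ has a logconcave density on $[0,\infty)$, equal at zero to $\mathrm{vol}_{k-1}F/\mathrm{vol}_kK_y$. Its hazard rate is nondecreasing, so this value times the mean is at most one. Thus $\kappa_i\le1$ (compare Henk and Linke: 2014).

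Apply Result 2.1 in $\ker V$ to $K=K_y-\bar z(y)$ and $L=K_{y'}-\bar z(y')$. The coefficient of $F$ is $\sum_{I(F)}\kappa_i$. Also $s_L(\nu_F)/s_K(\nu_F)\le\bar z_i(y')/\bar z_i(y)$ for each $i\in I(F)$. This gives the first inequality of (3.2). The second follows from $t^\kappa\le1+\kappa(t-1)$ for $0\le\kappa\le1$.

Finally, the $\pi_i$ span $\ker V$, and they sum to zero because $\mathbf 1\in\mathcal L$. Add together those with a common direction and apply Result 2.2. After a dilation we obtain a polytope $P\subset\ker V$ whose ratios of facet area to volume equal the corresponding sums of $|\pi_i|$. Put $z_i^0=-\min_{z\in P}z_i$ and $\hat y=Vz^0$. Then $K_{\hat y}=z^0+P$, and $z_i$ vanishes on this set when $\pi_i=0$. So $\mathbf 1$ is a slope at $\hat y$. □

## 3.3 Proof of Theorem 3.1

Let $V$ have columns $v_i=(1,X_i)$. Let $E=(E_1,\dots,E_n)$ consist of independent standard exponentials, with sum $S$. Then $W=E/S$ is uniform on $\Omega_n$ and independent of $S$. The vector $VE=(S,SM)$ has density $T(s,sx)e^{-s}$ at $(s,sx)$. A change of variables gives

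$$T(s,sx)=s^kg(x)/\Gamma(n).\tag{3.3}$$

Take $\hat y$ from Lemma 3.1 and put $\hat\kappa=\bar z(\hat y)\in\mathcal D$. Then $\hat y=(k,k\hat x)$ with $\hat x=\sum\hat\kappa_iX_i/k$. Suppose that $g(x)>0$ and let $y=(k,kx)$. The weights $\bar z(y)/k$ are feasible for $x$. So (3.2), applied at $\hat y$, gives $g(x)/g(\hat x)\le R_{\hat\kappa}(x)$. In particular $\hat x$ is the unique mode.

For any $w$ feasible for $x$, put $w_i'=(1+kw_i-\hat\kappa_i)/n$. Then $w'$ is feasible for $\bar X+(k/n)(x-\hat x)$, and $\prod(kw_i/\hat\kappa_i)^{\hat\kappa_i}\le\prod nw_i'$. This proves the last inequality of (3.1).

For the lower bound let $r$ be a slope at $y$, with $\kappa_i=r_i\bar z_i(y)$. Now apply (3.2) at $y$. With sums over the support of $\kappa$,

$$\log\frac{g(\hat x)}{g(x)}\le\sum\kappa_i\log r_i+\sum\kappa_i\log\frac{\hat\kappa_i}{\kappa_i}\le\sum\kappa_i\log r_i,$$

since $\kappa$ and $\hat\kappa$ have the same total. The vector $\kappa$ is a convex combination of elements of $\mathcal D_0$ supported within its support. One of them, say $\kappa'$, satisfies $\sum\kappa_i'\log r_i\ge\sum\kappa_i\log r_i$.

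As $r\in\mathcal L$, the product $r\cdot z$ equals $k$ throughout $K_y$. So for every feasible $w$ the inequality of the means gives $\prod_{\kappa_i'=1}kw_ir_i\le1$. Therefore

$$R_{\kappa'}(x)\le\prod_{\kappa_i'=1}r_i^{-1}\le g(x)/g(\hat x).$$

For interior $x$, the quantity $\log R_\kappa(x)+\sum\kappa_i\log(\kappa_i/k)$ is the supremum of $\sum\kappa_i\log w_i$ over positive feasible $w$. It is finite, convex and lower semicontinuous in $\kappa$, hence continuous on segments. The intermediate value theorem on $[\kappa',\hat\kappa]$ gives the remaining assertion. □

# Chapter 4. Frequentist Coverage of the Credible Sets

## 4.1 The dimension threshold

Now let $d=d_n\to\infty$. Let the observations be i.i.d. from a distribution, depending on $n$, with mean $\mu$ and nonsingular dispersion matrix $\Sigma$. Call the populations *uniformly sub-Gaussian* if, for a constant $A$ independent of $n$,

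$$\mathbb E\exp\{(u\cdot\Sigma^{-1/2}(X_1-\mu))^2/A^2\}\le2\quad\text{for all unit vectors }u.$$

The coordinates need not be independent, and no symmetry is assumed. Let $\Phi$ be the standard normal distribution function and let $\Phi(z_p)=1-p$.

**THEOREM 4.1.** *Let the populations be uniformly sub-Gaussian, let $d\to\infty$, and let $d\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

*(i) If $d^{3/2}/n\to0$, then $P(\mu\in\mathcal C_{BB})\to1-p$ and $P(\mu\in\mathcal C_{BB}\triangle\mathcal C_{EL})\to0$.*

*(ii) If $d^{3/2}/n\to\theta\in(0,\infty]$, then*

$$\limsup P(\mu\in\mathcal C_{BB})\le\Phi(z_p-\theta/\sqrt2).$$

*Consequently the coverage tends to $1-p$ if and only if $d=o(n^{2/3})$.*

**THEOREM 4.2.** *For normal populations, the conclusions of Theorem 4.1 hold for all sequences with $d\to\infty$ and $d\le n-2$.*

Under these conditions the hull has nonempty interior with probability tending to one. The definition of $\mathcal C_{BB}$ on the complementary event is immaterial. For finite $\theta$, part (ii) is only an upper bound; the exact limit is not determined here.

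## 4.2 Estimates for the density

Let $V$ be as in Section 3.2, with columns $v_i$. For a positive $\rho\in\mathcal L$ put $Z_i=E_i/\rho_i$ and $Y_\rho=VZ$. Since $\rho\cdot z$ is constant on $K_y$, the vector $Z$ is uniform on $K_y$ given $Y_\rho=y$. The density and dispersion matrix of $Y_\rho$ are

$$f_\rho(y)=T(y)e^{-\rho\cdot z}\prod\rho_i\quad(z\in K_y),\qquad\Sigma_\rho=\sum\rho_i^{-2}v_iv_i^T.$$

Put $\tilde f_\rho=(2\pi)^{m/2}(\det\Sigma_\rho)^{1/2}f_\rho$. Define the leverages $h_i=\rho_i^{-2}v_i^T\Sigma_\rho^{-1}v_i$, which sum to $m$, and put $Q_\rho=\sum h_i^2$.

**LEMMA 4.1.** *(i) $\sup\log\tilde f_\rho\le2Q_\rho$. As $\max h_i\to0$, the constant $2$ may be replaced by $3/4+o(1)$.*

*(ii) $\log\tilde f_\rho(\mathbb EY_\rho)\ge-17Q_\rho$.*

*(iii) The Kullback–Leibler divergence of $Y_\rho$ from the normal law with the same mean and dispersion is at most $6Q_\rho$.*

Part (i) follows the method of Ball (1989) and Barvinok and Rudelson (2022). Bubeck and Ganguly (2018) give a bound related to (iii).

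PROOF: Rescale the columns and change the basis of $\mathbb R^m$. We may then assume that the given vector is $\mathbf 1$ and that $VV^T=I$. Write $f=f_{\mathbf 1}$, $Q=Q_{\mathbf 1}$ and $H=V^TV$. Thus $H$ is the projection on $\mathcal L$, and $h_i=H_{ii}=|v_i|^2$.

(i) By logconcavity it suffices to bound the essential supremum. The argument uses only $VV^T=I$. Suppose first that all $h_i\le3/4$. The characteristic function has modulus $\prod(1+(v_i\cdot\xi)^2)^{-1/2}$. Fourier inversion and Result 2.3 give

$$\sup\tilde f\le\prod_{h_i>0}J(h_i)^{h_i},\qquad J(h)=\frac{\sqrt s\,\Gamma(s-1/2)}{\Gamma(s)},\quad s=\frac1{2h}.$$

Stirling's formula gives $\log J(h)=3h/4+O(h^2)$. Since $\Gamma(s+1/2)\le\sqrt s\,\Gamma(s)$, we also have $J(h)\le(1-h)^{-1}\le e^{2h}$.

If some $h_j>3/4$, project all the $v_i$ on $v_j^\perp$. This lowers $m$ by one and lowers $Q$ by at least $h_j^2$. Given the other exponentials, the component of $VE$ along $v_j$ has density at most $h_j^{-1/2}$. Since $\sqrt{2\pi/h_j}\le e^{2h_j^2}$, induction on $m$ proves (i).

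The other two parts come from averaging (3.2). Let $r$ be a slope at $y$ and put $c_i=1-\kappa_i$, so that $\sum c_i=m$. Let $\rho\in\mathcal L$ now be an auxiliary vector with all $\rho_i\ge2/3$. Write $\mathrm{Ent}$ for differential entropy. Then

$$\mathbb E\log T(Y_\rho)=n-\mathrm{Ent}(Y_\rho)-\sum\log\rho_i .$$

Off the diagonal, $H_{il}^2\le h_i(1-h_i)\le1/4$. So, for each $i$, the rates $(\rho_l+H_{il})_l$ form a positive vector in $\mathcal L$. Under these rates $\bar z_i(VZ)$ is still the conditional mean of $Z_i$, and so it has expectation $1/(\rho_i+h_i)$. Put $\psi(t)=t-1-\log t$. A change of measure and Jensen's inequality give

$$\mathbb E\log\big(r_i\bar z_i(Y_\rho)+c_i\big)\le\log\Big(\frac{r_i}{\rho_i+h_i}+c_i\Big)+\sum_l\psi\Big(1+\frac{H_{il}}{\rho_l}\Big).$$

The last sum is the divergence of the original product law from the new one.

We have $\psi(1+t)\le t^2/2+\frac89|t|^3$ for $t\ge-3/4$. Also $\sum_iH_{il}^2=h_l$, and $\sum_{i,l}|H_{il}|^3\le\sum_{i,l}H_{il}^2(h_i+h_l)/2=Q$. Take logarithms in (3.2) with $y'=Y_\rho$ and then expectations. This yields

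$$\log T(y)-n\ge-\mathrm{Ent}(Y_\rho)-\sum\log\Big(\frac{\rho_ir_i}{\rho_i+h_i}+\rho_ic_i\Big)-\frac12\sum\frac{h_i}{\rho_i^2}-3Q.\tag{4.1}$$

(iii) Take $y=\hat y$ and $r=\rho=\mathbf 1$. The sum of logarithms is at most $\sum(c_i-h_i+h_i^2)=Q$. Since $\log f(\hat y)=\log T(\hat y)-k$, we get $\log f(\hat y)+\mathrm{Ent}(Y_{\mathbf 1})\ge m/2-4Q$. By (i), $\frac m2\log(2\pi e)-\mathrm{Ent}(Y_{\mathbf 1})\le6Q$.

(ii) Take $y=V\mathbf 1$ and $\rho_i=(2+r_i)/3$. Here $\sum r_i=r\cdot\bar z(y)=k$, so $\sum(r_i-1+c_i)=0$. Comparison with a normal density gives $\mathrm{Ent}(Y_\rho)\le\frac m2\log2\pi+\frac12\sum h_i/\rho_i^2$. Hence (4.1) gives $\log\tilde f(y)\ge\sum\Theta_i-3Q$, where, with the index suppressed,

$$\Theta=r-1+c-\log\Big(\frac{\rho r}{\rho+h}+\rho c\Big)-\frac h{\rho^2}.$$

It remains to show that $\Theta\ge-14h^2$. Put $D=r+\rho c>0$, $s=(1-r)^+$ and $\Theta_0=r-1+c-\log D$. The argument of the logarithm in $\Theta$ is $D-rh/(\rho+h)$. Using $r/D=1-\rho c/D\in[0,1]$, we obtain

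$$\Theta\ge\Theta_0+h\Big(\frac1\rho-\frac1{\rho^2}-\frac cD\Big)-\frac{h^2}{\rho^2}\ge\Theta_0-h\Big(c+\frac94s\Big)-\frac94h^2.$$

The second step uses $\rho^{-1}-\rho^{-2}\ge-3s/4$ and $c/D=c+(c/D)(1-D)\le c+3s/2$.

Note that $\psi(1+t)\ge0.3t^2$ on $(-1,1]$. If $r\ge1$, then $D\le r(1+c)$. So $\Theta_0\ge0.3c^2$ and $\Theta_0-hc\ge-h^2$. If $r<1$, put $c'=\rho c\in[2c/3,c]$. Then

$$\Theta_0=\psi(D)+cs/3\ge0.3(c'-s)^2+c's/3\ge(c'^2+s^2)/6.$$

Completing the squares gives $\Theta_0-h(3c'/2+9s/4)\ge-11h^2$. This proves (ii). □

Return now to $v_i=(1,X_i)$. From here on $H$, $h_i$ and $Q$ refer to $\rho=\mathbf 1$. Define

$$g_*=\frac{\Gamma(n)e^nn^{-k}}{(2\pi)^{m/2}(\det\Sigma_{\mathbf 1})^{1/2}},\qquad\Psi(\rho)=-\sum\log\rho_i-\frac12\log\frac{\det\Sigma_\rho}{\det\Sigma_{\mathbf 1}}.$$

If $\rho_i=1+\lambda\cdot(X_i-x)>0$ for all $i$, then (3.3) gives, for every $s>0$,

$$\log\frac{g(x)}{g_*}=\log\tilde f_\rho(s,sx)+\Psi(\rho)+s-n-k\log\frac sn.\tag{4.2}$$

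## 4.3 The height of the credible contour

**LEMMA 4.2.** *Along any sequence of data sets with $d\to\infty$ and $Q=o(d)$,*

$$-2\log(g_p/g_*)\le d+z_p\sqrt{2d}+o(\sqrt d).$$

*Equality holds if $Q=o(\sqrt d)$.*

PROOF: Apply (4.2) with $\rho=\mathbf 1$ at $(s,x)=(S,M)$. Since $m^2/n\le Q$,

$$S-n-k\log(S/n)=O_P(1+m/\sqrt n)=o_P(\sqrt d).$$

Put $\xi=E-\mathbf 1$. Then

$$-2\log(g(M)/g_*)=\xi^TH\xi-2\Lambda+o_P(\sqrt d),$$

where $\Lambda$ is the logarithm of the ratio of $f_{\mathbf 1}$ to the matching normal density, evaluated at $VE$.

The diagonal part of $\xi^TH\xi$ has mean $m$ and variance $8Q=o(d)$. The off-diagonal part has variance $2(m-Q)\to\infty$, and its matrix has norm at most one. By de Jong (1987, Theorem 5.2), a quadratic form with zero diagonal in i.i.d. standardized variables of fixed law is asymptotically normal if its squared operator norm is negligible relative to its variance. Hence $(\xi^TH\xi-d)/\sqrt{2d}\Rightarrow N(0,1)$.

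As $\mathbb Ee^{-\Lambda}\le1$, we have $P(\Lambda<-t)\le e^{-t}$. Taking quantiles gives the inequality. By Lemma 4.1(iii), $\mathbb E|\Lambda|\le6Q+2$, which gives equality when $Q=o(\sqrt d)$. □

## 4.4 Expansion at the true mean

Assume the conditions of Theorem 4.1. By affine equivariance take $\mu=0$ and $\Sigma=I$. Put

$$\gamma=d/n,\qquad q=d^2/n,\qquad\omega=q+\sqrt d,\qquad Q_0=\mathbb E|X_1|^4/n=O(q),$$

$$a=\bar X,\qquad\Delta=n^{-1}\sum X_iX_i^T-I,\qquad b=-\Delta a,\qquad t_i=a\cdot X_i,\qquad\ell_i=|X_i|^2/n.$$

Note that $\sqrt q=o(\sqrt d)$. We use the Hermite polynomials

$$P_2(t,\ell)=t^2-\ell,\qquad P_3(t,\ell)=t^3-3\ell t,\qquad P_4(t,\ell)=t^4-6\ell t^2+3\ell^2.$$

Write $U\prec\alpha$ if, for every fixed $j$, the $L^j$ norm of $|U|$ is $O(\alpha)$. Such bounds may be added and multiplied. If a vector $U\prec\alpha$ is independent of $X_i$, then $U\cdot X_i\prec\alpha$. Standard sub-Gaussian estimates (Vershynin 2018, Chapter 4, especially Theorem 4.6.1) give

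$$X_i\prec\sqrt d,\qquad a\prec\sqrt\gamma,\qquad\|\Delta\|\prec\sqrt\gamma,\qquad\max|X_i|=O_P(\sqrt{d+\log n}).$$

A prime will mean that $X_1$ has been replaced by zero. Then

$$t_1=\ell_1+a'\cdot X_1,\qquad b-b'=-(\Delta'X_1+t_1X_1)/n.\tag{4.3}$$

Hence $\ell_i\prec\gamma$, $t_i\prec\sqrt\gamma$, $b\prec\gamma$ and $b\cdot X_i\prec\gamma$. Since $\gamma\le n^{-\varepsilon}$, the maxima of $\ell_i$, $|t_i|$ and $|b\cdot X_i|$ tend to zero in probability. For real $c_i$ we also have

$$\Big|\sum c_iX_i\Big|^2\le n(1+\|\Delta\|)\sum c_i^2.\tag{4.4}$$

**LEMMA 4.3.** *The following hold.*

*(a) $(n|a|^2-d)/\sqrt{2d}\Rightarrow N(0,1)$.*

*(b) $na^T\Delta a=Q_0+o_P(\omega)$ and $n|b|^2\ge Q_0-o_P(\omega)$.*

*(c) $\sum P_j(t_i,\ell_i)=o_P(\omega)$ for $j=3,4$, and $\sum\ell_it_i=Q_0+o_P(\omega)$.*

*(d) The matrix $B=n^{-1}\sum t_iX_iX_i^T$ satisfies $\mathbb E\|B\|_F^2=o(q)$.*

*(e) $|\sum P_2(t_i,\ell_i)X_i|=o_P(d)$.*

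PROOF: We use the Efron–Stein inequality in the form $\mathbb E|U-\mathbb EU|^2\le n\mathbb E|U-U'|^2$, valid for symmetric statistics $U$.

(a) The diagonal part of $n|a|^2$ is $d+O_P(\sqrt q)$. The rest is a degenerate $U$-statistic with kernel $x\cdot y$ and variance $2d(1-1/n)$. Its contracted kernel $\mathbb E(X_1\cdot x)(X_1\cdot y)$ is again $x\cdot y$. So the condition of Hall (1984, Theorem 1) for asymptotic normality is $\{d+n^{-1}\mathbb E(X_1\cdot X_2)^4\}/d^2\to0$, which holds.

(b) For $U=na^T\Delta a=-na\cdot b$, (4.3) gives

$$U-U'=-X_1\cdot b'+a^T\Delta'X_1+t_1^2\prec\gamma.$$

So the variance is $O(q)$. The mean is $n\mathbb Et_1^2-d=Q_0-\gamma$.

For $U=n|b|^2$,

$$U-U'=-2b'\cdot\Delta'X_1-2t_1b'\cdot X_1+n|b-b'|^2\prec\gamma^{3/2},$$

so the variance is again $O(q)$. Write $b=-n^{-2}\sum_{i,j}A_iX_j$ with $A_i=X_iX_i^T-I$. A term with $i\ne j$ is orthogonal in $L^2$ to all other terms except $A_jX_i$. Moreover

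$$\mathbb E|A_1X_2|^2=\mathbb E|X_1|^4-d,\qquad\mathbb E(A_1X_2\cdot A_2X_1)=\mathbb E(X_1\cdot X_2)^3=O(d^{3/2}).$$

Hence $\mathbb EU\ge Q_0-o(q)$.

(c) Let $\varphi$ be $P_3$, $P_4$ or $\ell t$, and let $U=\sum\varphi(t_i,\ell_i)$. For $i>1$, $t_i-t_i'=X_1\cdot X_i/n\prec\sqrt d/n$. By Taylor's formula, $U-U'$ differs from

$$X_1\cdot n^{-1}\sum_{i>1}\partial_t\varphi(t_i',\ell_i)X_i$$

by a term $\prec\gamma^{3/2}$. The vector multiplying $X_1$ is independent of it, and is $\prec\gamma$ by (4.4). Thus the variance is $O(q)$.

Given $X_1$, the first four cumulants of $t_1$ are

$$\ell_1,\qquad\ell_1(1-1/n),\qquad O(\ell_1^{3/2}n^{-1/2}),\qquad O(\ell_1^2/n).$$

Substitution gives $\mathbb EP_j(t_1,\ell_1)=O(\gamma^3+\gamma^2/\sqrt d)=o(\gamma^2)$ for $j=3,4$. It also gives $n\mathbb E\ell_1t_1=Q_0$.

(d) Write $B=n^{-2}\sum_{i,j}(X_i\cdot X_j)X_iX_i^T$. The part with $i=j$ has second moment at most

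$$n^{-1}\mathbb E\ell_1^2|X_1|^4+\|\mathbb E\ell_1X_1X_1^T\|_F^2=O(\gamma q).$$

In the second moment of the other part, pairs $(i,j)$ and $(l,s)$ contribute only if $j=s$ or $(l,s)=(j,i)$. In the first case the contribution is $n^{-4}\mathbb E(X_i\cdot X_l)^3$. This expectation is $O(d^{3/2})$ for $i\neq l$ and $O(d^3)$ for $i=l$. In the second case the contribution is $O(n^{-4}d^2)$. The total is $O(d^{3/2}/n+d^3/n^2)=o(q)$.

(e) The vector $U=\sum P_2(t_i,\ell_i)X_i$ has mean $n\mathbb E(\ell_1^2-\ell_1/n)X_1$. Testing against unit vectors shows that its norm is $O(q)=o(d)$. Further,

$$U-U'=P_2(t_1,\ell_1)X_1+2B'X_1+n^{-2}\sum_{i>1}(X_1\cdot X_i)^2X_i.$$

By the proof of (d) and by (4.4), the three terms have second moments $O(\gamma q)$, $o(q)$ and $O(\gamma^2)$. So the variance is $o(nq)=o(d^2)$. □

**LEMMA 4.4.** *Let $\beta$ be a random vector with $|\beta|=O_P(\gamma)$ and $\max|\beta\cdot X_i|=o_P(1)$. Put $\rho_i=1+(a+\beta)\cdot X_i$. Then the leverages for $\rho$ tend to zero uniformly in probability, $Q_\rho=(1+o_P(1))Q=O_P(q)$, and*

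$$\Psi(\rho)=-\frac n2|a|^2+\frac{Q_0}2+\frac n2|\beta|^2-n\beta\cdot b-\frac34Q+o_P(\omega),\tag{4.5}$$

$$\sum\log\rho_i=\frac n2|a|^2+O_P(q)+o_P(\omega).\tag{4.6}$$

PROOF: Let $G=VV^T/n$, so that $\|G-I\|=O_P(\sqrt\gamma)$. Uniformly in $i$,

$$h_i=v_i^TG^{-1}v_i/n=(1+o_P(1))(\ell_i+1/n).$$

Thus $|h-\ell|=o_P(\sqrt q)$ and $Q=\sum\ell_i^2+o_P(q)$. Since $\max|\rho_i-1|=o_P(1)$, the assertions about leverages follow.

Put $\eta_i=\beta\cdot X_i$ and $u_i=t_i+\eta_i$. Then $|\eta|^2=O_P(q)$ and $\sum t_i^4=O_P(q)$. Therefore

$$\sum(u_i^2-t_i^2)^2=o_P(q).\tag{4.7}$$

By Lemma 4.3(b),

$$-\sum u_i+\frac12\sum u_i^2=-\frac n2|a|^2+\frac{Q_0}2+\frac n2|\beta|^2-n\beta\cdot b+o_P(\omega).\tag{4.8}$$

By parts (c) and (e),

$$\sum P_3(u_i,\ell_i)=\sum P_3(t_i,\ell_i)+3\beta\cdot\sum P_2(t_i,\ell_i)X_i+\sum(3t_i+\eta_i)\eta_i^2=o_P(\omega).\tag{4.9}$$

Also $\sum\ell_iu_i=O_P(q)+o_P(\omega)$ by (c). Expanding the logarithm now gives (4.6).

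For the determinant let $\tilde v_i=(nG)^{-1/2}v_i$ and $e_i=\rho_i^{-2}-1=-2u_i+3u_i^2+O(|u_i|^3)$. Put $N=\sum e_i\tilde v_i\tilde v_i^T$. Then $\|N\|\le\max|e_i|=o_P(1)$, and

$$\log(\det\Sigma_\rho/\det\Sigma_{\mathbf 1})=\log\det(I+N)=\sum h_ie_i+O_P(\|N\|_F^2).$$

The matrix $\tilde B=n^{-1}\sum t_iv_iv_i^T$ has blocks $|a|^2$, $(I+\Delta)a$ and $B$. So $\|\tilde B\|_F^2=o_P(q)$ by (d). For real $c_i$,

$$\Big\|\sum c_i\tilde v_i\tilde v_i^T\Big\|_F^2=\sum_{i,l}c_ic_lH_{il}^2\le\sum h_ic_i^2.$$

Apply this with $c=e+2t$, whose squared norm is $O_P(q)$. Together with the bound on $\tilde B$, it gives $\|N\|_F^2=o_P(q)$. Moreover, since $\|G^{-1}-I\|_F=O_P(\sqrt q)$,

$$\sum(h_i-\ell_i)t_i=|a|^2+\mathrm{tr}\{(G^{-1}-I)\tilde B\}=o_P(q).$$

By (4.7) and the Cauchy–Schwarz inequality, it follows that

$$-\frac12\log\frac{\det\Sigma_\rho}{\det\Sigma_{\mathbf 1}}=\sum\ell_iu_i-\frac32\sum\ell_it_i^2+o_P(q).$$

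Expand $\log\rho_i$ to fourth order and collect terms:

$$\Psi(\rho)=-\sum u_i+\frac12\sum u_i^2-\frac13\sum P_3(u_i,\ell_i)+\frac14\sum P_4(t_i,\ell_i)-\frac34Q+o_P(q).$$

Now (4.8), (4.9) and (c) give (4.5). □

## 4.5 Proof of Theorem 4.1

Since $Q=O_P(q)=o_P(d)$, Lemma 4.2 applies to the random data, in probability. This follows by passing to almost surely convergent subsequences.

(i) Here $q=o(\sqrt d)$. Consider the concave function $L(\lambda)=\sum\log(1+\lambda\cdot X_i)$. By (4.4),

$$|\nabla L(a)|=\Big|nb+\sum\frac{t_i^2}{1+t_i}X_i\Big|=O_P(d).$$

We have $\gamma\max|X_i|=o_P(1)$. So on the ball about $a$ of radius any fixed multiple of $\gamma$, the Hessian of $L$ is at most $-nI/2$ with probability tending to one. Hence $L$ has a stationary point $a+\beta$ with probability tending to one, and $\beta$ satisfies the conditions of Lemma 4.4.

For the corresponding $\rho$, stationarity gives $\sum X_i/\rho_i=0$ and hence $\sum1/\rho_i=n$. Thus $\mathbb EY_\rho=(n,0)$, and $1/(n\rho_i)$ are the EL weights at zero. Apply (4.2) with $x=0$ and $s=n$. By Lemma 4.1(i) and (ii), its first term is $O_P(q)$. So (4.5) and (4.6) give

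$$-2\log(g(0)/g_*)=n|a|^2+o_P(\sqrt d),\qquad-2\log R(0)=n|a|^2+o_P(\sqrt d).$$

By Lemma 4.2 and the normal approximation to $\chi^2_d$, both cutoffs equal $d+z_p\sqrt{2d}+o_P(\sqrt d)$. Lemma 4.3(a) proves both assertions.

(ii) Here $\omega=O(q)$. Take $\beta=b$ in Lemma 4.4. By Lemma 4.3(b),

$$\Psi(\rho)\le-\frac n2|a|^2-\frac34Q+o_P(q).$$

Apply (4.2) with $x=0$, but now with $s=k$. Lemma 4.1(i) bounds the first term by $\frac34Q+o_P(q)$. Also $k-n-k\log(k/n)=-q/2+o(q)$. The terms in $Q$, which depend on the population, cancel. We are left with

$$-2\log(g(0)/g_*)\ge n|a|^2+q-o_P(q).$$

By Lemma 4.2, the event $0\in\mathcal C_{BB}$ therefore implies

$$\frac{n|a|^2-d}{\sqrt{2d}}\le z_p-(1+o_P(1))\frac q{\sqrt{2d}}.$$

Since $q/\sqrt d\to\theta$, Lemma 4.3(a) proves (ii). The final assertion follows by taking subsequences. □

## 4.6 Proof of Theorem 4.2

By Theorem 4.1 and a subsequence argument, it suffices to show that the coverage tends to zero when $n^{0.9}<d\le n-2$. The argument uses the classical optimality of Hotelling's ellipsoid among equivariant sets.

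Let $H_0$ be the projection on $\mathcal L_0=\mathcal L\cap\mathbf 1^\perp$. Define $\delta(x)=nH_0w$, where $w\in\mathbb R^n$ is any solution of $Vw=(1,x)$. This is an affine bijection from $\mathbb R^d$ onto $\mathcal L_0$. Moreover

$$|\delta(x)|^2=n(x-\bar X)^TS_n^{-1}(x-\bar X),$$

where $S_n$ is the sample dispersion matrix with divisor $n$. The set $\delta(\mathcal C_{BB})$ is the high density contour of $nH_0W$. So it depends on the data only through $\mathcal L_0$.

We have $|\delta(M)|^2=(n/S)^2\xi^TH_0\xi$, and this quadratic form has mean $d$ and variance at most $8d$. By Chebyshev's inequality there is a constant $A_p$ such that the ball $\{|\delta|^2\le d+A_p\sqrt d\}$ has posterior probability at least $1-p$, for all large $n$. Hence $\delta(\mathcal C_{BB})$ has no larger volume than this ball.

The statistic $\tau=|\delta(\mu)|^2$ is distributed as $n\chi_d^2/\chi^2_{n-d}$, with independent numerator and denominator. The law of the data matrix is invariant under orthogonal maps of $\mathbb R^n$ fixing $\mathbf 1$. These maps preserve $\tau$ and act transitively on the pairs consisting of $\mathcal L_0$ and a unit vector in it. So, given $\mathcal L_0$, the vector $\delta(\mu)$ has density proportional to $(1+|\delta|^2/n)^{-n/2}$. Among sets of given volume, a centered ball has the greatest probability under this density. Therefore

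$$P(\mu\in\mathcal C_{BB})\le P(\tau\le d+A_p\sqrt d)\le P\Big(\frac\tau{n+\tau}\le\frac dn-\frac{q/2-A_p\sqrt d}n\Big).$$

The variable $\tau/(n+\tau)$ has a Beta distribution with mean $d/n$ and variance at most $2d/n^2$. Since $q/\sqrt d\to\infty$, the last probability tends to zero. □
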